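# The Privacy-preserving Generalized Eigenvalue Problem Costs About d/ϵ Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Private solvers for the generalized eigenvalue problem (GEP) control the influence of a record through a lower bound ξ on the spectrum of the denominator matrix, and their errors are polynomial in 1/ξ. We ask what privacy costs when ξ is negligible and the data are arbitrary, and we measure the cost in records. We give a polynomial-time (ϵ, δ)-differentially private algorithm that loses $k=\tilde O(d/\epsilon)$ records in dimension $d$. Once $k$ records are left out of the denominator, the Rayleigh quotient of its output nearly reaches the top generalized eigenvalue that survives any $k$ deletions from the numerator. The dependence on ξ is polylogarithmic, and no eigengap, incoherence, initial vector or data distribution is assumed. Both kinds of deletion are necessary, and their number is optimal up to logarithmic factors.

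**Keywords:** Differential Privacy, Generalized eigenvalue, Simultaneous reduction

## 1. Introduction

Principal component analysis (PCA), canonical correlation analysis (CCA) and Fisher's discriminant analysis (FDA) all maximize a ratio of two quadratic forms built from data.

**Definition 1 (Regularized GEP)** *A dataset consists of $n$ records $(A_i,B_i)$, each a pair of positive semidefinite $d\times d$ matrices of trace at most 1. For $\xi>0$, let*
$$A=\frac1n\sum_iA_i,\qquad B=\frac1n\sum_iB_i+\xi I .$$
*The top generalized eigenvalue $\lambda_{\max}(A,B)$ is the maximum of $J(v)=v^\top Av/v^\top Bv$.*

Chen et al. (2025) approach this problem under differential privacy (DP) through the simultaneous reduction of Martin and Wilkinson (1968). They whiten $B$, solve an ordinary eigenvalue problem, and add noise in both stages. The regularization ratio ξ is what bounds their sensitivity, and their stated error is $\tilde O(d/(n\epsilon\xi)^2)$. The unregularized denominator has trace at most 1, so a ratio that does not exceed its smallest eigenvalue is at most $1/d$. Their bound then needs $n\gtrsim d^{3/2}/\epsilon$, and more when the data are ill-conditioned.

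As ξ tends to zero, one record can change $J$ by an arbitrarily large factor. Still, a single record should count as a small loss. This suggests a question: *how many records must a private solver give up in order to maximize $J$ on arbitrary data?*

We answer it by running simultaneous reduction many times without releasing either stage. Our contributions are as follows.

- We give a polynomial-time (ϵ, δ)-DP algorithm whose output $\hat v$ satisfies, on every dataset and with high probability,
$$\max_{|S|\le k}\frac{\hat v^\top A\hat v}{\hat v^\top B_{-S}\hat v}\ \ge\ (1-\alpha)\min_{|S|\le k}\lambda_{\max}(A_{-S},B)-\xi,\qquad k=\tilde O\Big(\frac d{\epsilon\alpha^6}\Big).\tag{1}$$
The subscript $-S$ omits the terms indexed by $S$. The bound on $k$ is polylogarithmic in $1/\xi$.
- We prove that each side of (1) needs $\Omega(d/\epsilon)$ deletions, whatever the running time.
- For independent records and constant α, we deduce that $\tilde O(d/\epsilon)$ samples suffice under a fourth-moment condition on the data, with polylogarithmic dependence on the condition number.

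## 2. Related Works

The closest works on DP-GEP are Hu et al. (2023), Xia et al. (2024) and Chen et al. (2025). They calibrate noise to a norm bound and need the denominator to be bounded away from singularity. Such methods remain preferable when $\xi\gg d^{-1/2}$. Releasing a whitening matrix cannot give a nearly linear sample size, since private spectral estimation of a Gaussian covariance takes about $d^{3/2}$ samples (Kamath et al., 2022; Narayanan, 2023).

Nearly linear sample sizes are known in special cases. Ene and Nguyen (2026) and Gu et al. (2026) treat gap-free PCA for Gaussian and sub-Gaussian data. For least squares, Brown et al. (2024) assume small leverages and residuals, and Anderson et al. (2025) assume Gaussian covariates. Liu et al. (2022) allow weaker moment conditions but use exponential time. On arbitrary data, Nguyen et al. (2026) filter records for PCA, and Kaplan et al. (2024) solve linear programs while discarding a number of constraints polynomial in $d$. Deletion guarantees are also familiar from inverse sensitivity mechanisms (Asi and Duchi, 2020), which here would search an exponentially large net. We know of no earlier polynomial-time algorithm that achieves (1).

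Several of our ingredients are borrowed. Gaussian vectors with data-dependent covariance are used as private outputs by Blocki et al. (2012), Eliáš et al. (2020) and Iverson et al. (2025). Leverage filtering appears in Dunagan and Vempala (2004) and Brown et al. (2023), the shrinking ridge in Kapralov et al. (2014), and matrix exponential weights in Arora and Kale (2007). Per-record budgets and the accounting of long sequences of tests follow ideas of Gupta et al. (2010), Kaplan et al. (2021) and Feldman and Zrnic (2021). In our setting, the charge to a record is computed from unreleased matrices and so depends on all other records. Controlling this dependence is the main new step.

## 3. Preliminaries and Notations

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Throughout, $\epsilon\in(0,1]$, $\delta,\alpha,\beta,\xi\in(0,1/2]$, and
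$$\Lambda=\log\frac{nd}{\epsilon\delta\alpha\beta\xi}.$$
The notation $\tilde O$ hides powers of Λ. Running times assume exact real arithmetic, eigendecomposition and sampling.

**Definition 2 (Differential Privacy)** *An algorithm $\mathcal M$ is (ϵ, δ)-DP if $\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.*

We use post-processing, basic composition, the Laplace mechanism and group privacy (Dwork and Roth, 2014). By group privacy, changing $g$ records raises a probability π to at most $e^{g\epsilon}(\pi+\delta/\epsilon)$.

**Definition 3 (Trimming)** *For nonnegative numbers $a=(a_i)$ and real $k\ge0$, let*
$$\operatorname{Trim}_k(a)=\int_0^\infty\big(\#\{i:a_i>x\}-k\big)_+dx=\min\Big\{\sum_iw_ia_i:\ w_i\in[0,1],\ \sum_i(1-w_i)\le k\Big\}.$$
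*For integer $k$, this is the sum without its $k$ largest terms. Put*
$$J_{s,k}(v)=\frac{\operatorname{Trim}_s(v^\top A_iv)}{\operatorname{Trim}_k(v^\top B_iv)+n\xi\|v\|_2^2},\qquad \lambda^{(k)}=\min_{|S|\le k}\lambda_{\max}(A_{-S},B).$$

Thus (1) reads $J_{0,k}(\hat v)\ge(1-\alpha)\lambda^{(k)}-\xi$.

**Lemma 4 (Sign Patterns; Matoušek, 2002, Section 6.2)** *Any $n$ real polynomials of degree at most 2 in $d+1$ variables have at most $(100n)^{d+1}$ sign patterns.*

**PCA and least squares.** PCA has $A_i=x_ix_i^\top$ and $B_i=0$. Least squares has $A_i=e_de_d^\top$ and $B_i=z_iz_i^\top$ with $z_i=(x_i,y_i)$. There $1/J$ is the regularized mean squared residual.

**CCA and FDA.** For centered views $x_i,y_i$, take the outer products of $(x_i,y_i)$ and $(x_i,-y_i)$. Without regularization, the optimum is $(1+\rho)/(1-\rho)$, where ρ is the top canonical correlation. For FDA with equally likely classes, form each record from two independent samples $x,x'$. Let $A_i=\frac14(x-x')(x-x')^\top$, and let $B_i$ equal $A_i$ if the labels agree and 0 otherwise. The unregularized population quotient is then proportional to one plus Fisher's ratio.

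## 4. Method

A natural plan is to compute the top eigenvector, remove the records that dominate it, and repeat. Removing a denominator term can create a new top eigenvector with new dominant records, so the removals may cascade. We therefore do not wait for the process to settle. We add up the solutions of about $d/\alpha$ successive problems, and we reduce the weight of a record whenever its share of the sum becomes large. The sum is the covariance of the output.

Each problem is solved by a smoothed simultaneous reduction. For $0\preceq P\preceq G$ with $G\succ0$, choose $W$ with $W^\top GW=I$, and put
$$H=W^\top PW,\qquad Z(P,G)=\frac{We^{pH}W^\top}{\operatorname{tr}e^{pH}} .$$
Two choices of $W$ differ by an orthogonal factor and give the same $Z$. We have
$$0\preceq Z\preceq G^{-1},\qquad\langle G,Z\rangle=1,\qquad\langle P,Z\rangle\ge\lambda_{\max}(P,G)-\frac{\log d}p .\tag{2}$$
The last inequality holds because $\log\operatorname{tr}e^{pH}-p\langle P,Z\rangle$ is the entropy of a distribution on $d$ points.

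**Parameters.** Let $\gamma=\alpha/20$. A *level* is a number $(1+\gamma)^j\xi/4\le1/\xi$ with $j=0,1,\dots$. Each level is tried $\lceil200\gamma^{-1}\log(2/\beta)\rceil$ times, for a total of $m=O(\Lambda^2/\gamma^2)$ trials. Set
$$q=\frac\epsilon{8m},\quad\kappa=\frac5{q\xi^2},\quad L=\lceil C\Lambda\rceil,\quad p=\frac L\gamma,\quad\tau=\frac{c\gamma^2}{L^8},\quad N=\Big\lceil\frac d\gamma\Big\rceil,\quad M=L+N .$$
Here $c$ is a small absolute constant, and $C$ is then taken large enough that
$$2^L\ge n\kappa(N+1)/\tau,\qquad nMe^{-L}\le\delta/1000.\tag{3}$$
Finally, set
$$b=72\tau(L+1),\qquad s_0=\frac d{4bL},\qquad k_0=\frac{N+d(L+2)}\tau,$$
$$s=\Big\lfloor\frac{s_0}{9q}\Big\rfloor,\qquad k_1=\Big\lceil\frac{2k_0}q\Big\rceil,\qquad K=3s+k_1,\qquad k=\Big\lceil\frac K\gamma\Big\rceil .$$
Then $dL^6/(576c\gamma^2)\le s_0\le k_0$ and $k=O(d\Lambda^{11}/(\epsilon\alpha^6))$.

---
**Algorithm 1** Accumulated Simultaneous Reduction

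**Input:** Positive semidefinite pairs $(P_i,Q_i)_{i\le n}$, where $T_i=P_i+Q_i$ has trace at most κ.
**Output:** A vector $v$.

1. Set all weights $w_i(0)=1$. For every $t\le M$, write
$$G_t=\max(2^{L-t},1)\,I+\sum_iw_i(t)T_i,\qquad X_t=G_t^{-1}+\sum_{r<t}Z_r .$$
2. For $t=0,\dots,M-1$:
   - Let $Z_t=0$ if $t<L$, and $Z_t=Z(\sum_iw_i(t)P_i,\,G_t)$ otherwise.
   - Draw independent standard logistic variables $\zeta_{it}$.
   - Let $w_i(t+1)=w_i(t)/2$ if $w_i(t)>2^{-L}$ and $\sqrt{w_i(t)\langle T_i,X_t\rangle/\tau}+\zeta_{it}/L>2$. Otherwise keep the weight.
3. Return $v\sim\mathcal N(0,X_M)$.

---
**Algorithm 2** Private GEP Solver

**Input:** Records $(A_i,B_i)_{i\le n}$ and parameters $\epsilon,\delta,\alpha,\beta,\xi$.
**Output:** A vector $\hat v$.

1. For each of the $m$ trials, with its level λ:
   - Keep each record independently with probability $q$.
   - Obtain $v$ from Algorithm 1, using $(P_i,Q_i)=(A_i/\lambda,\,B_i)/(qn\xi)$ for kept records and $(0,0)$ for the others.
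   - On the full dataset, compute $\psi=\#\{t\in\{0,\dots,K\}:J_{t,K-t}(v)\ge(1-2\gamma)\lambda\}$.
   - Accept $v$ if $\psi+\operatorname{Lap}(2m/\epsilon)\ge2s+1$.
2. Return an accepted vector of the highest level, or $e_1$ if there is none.

---

Algorithm 2 performs $mM=\tilde O(d/\alpha^3)$ rounds of $O(nd^2+d^3)$ operations each.

Its privacy rests on two lemmas. Define the *leverage* and the *load* of record $i$ by
$$\ell_i(t)=w_i(t)\langle T_i,G_t^{-1}\rangle,\qquad f_i(t)=w_i(t)\sum_{r<t}\langle T_i,Z_r\rangle .$$

**Lemma 5 (Budget)** *Suppose that $|\zeta_{it}|\le L$ for all $t$. Whichever other weights are halved, $\ell_i(t),f_i(t)\le18\tau$ for all $t\le M$, and*
$$\sum_{t<M}w_i(t)\langle T_i,X_{t+1}-X_t\rangle\le b .$$

**Lemma 6 (Sensitivity of the Reduction)** *Let $0\preceq P\preceq G$, $0\preceq Y_0\preceq Y$ and $\ell=\langle Y,G^{-1}\rangle\le1/(4p)$. There are factorizations $Z(P,G)=FF^\top$ and $Z'=Z(P+Y_0,G+Y)=F'F'^\top$ with*
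$$\|G^{1/2}(F'-F)\|_F^2\le16p^2\ell\,\langle Y,Z'\rangle .$$

By Lemma 6, the squared effect of a record on one round is at most a small multiple of its charge in that round. By Lemma 5, its charges sum to at most $b$. This avoids the factor $\sqrt d$ that composition over the rounds would cost.

**Theorem 7** *Let $\mathbb P$ be the output law of Algorithm 1, and let $\mathbb Q$ be its output law after one record is replaced by $(0,0)$. Then $\mathbb P(\mathcal O)\le e\,\mathbb Q(\mathcal O)+\delta$ for every event $\mathcal O$.*

**Theorem 8** *Algorithm 2 is (ϵ, δ)-DP.*

All proofs are in the Supplementary Material below.

## 5. Error Estimation

We first analyze one call of Algorithm 1. The $N$ accumulated solutions each favor the numerator by a margin $2\gamma$. Together they outweigh the term $G_M^{-1}$, which costs at most $d$.

**Theorem 9** *Suppose that $\lambda_{\max}(\sum_{i\notin S}P_i,\ I+\sum_iQ_i)\ge1+12\gamma$ whenever $|S|\le k_0$. With probability at least $1/100$, the output of Algorithm 1 satisfies*
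$$\operatorname{Trim}_{s_0}(v^\top P_iv)\ge\|v\|_2^2+\operatorname{Trim}_{k_0}(v^\top Q_iv).$$

Passing from the subsample to the full dataset gives the main result.

**Theorem 10** *On every dataset, with probability at least $1-\beta$, Algorithm 2 returns $\hat v$ with*
$$J_{s,k}(\hat v)\ge(1-\alpha)\lambda^{(k)}-\xi,\qquad k=O\Big(\frac{d\Lambda^{11}}{\epsilon\alpha^6}\Big).$$

This implies (1). It is slightly stronger, because the output remains good without its $s$ largest numerator terms. That property lets us handle heavy-tailed samples.

**Corollary 11** *Let the records be i.i.d. Suppose that $\mathbb E(v^\top A_1v)^2\le\Gamma(\mathbb E\,v^\top A_1v)^2$ for all $v$, and likewise for $B_1$. Let $\bar J$ be the quotient of the pair $(\mathbb EA_1,\ \mathbb EB_1+\xi I)$. If $n\ge4\Gamma k/\alpha^2$, then with probability at least $1-2\beta-1/k$,*
$$\bar J(\hat v)\ge(1-7\alpha)\max_v\bar J(v)-\xi .$$

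For rank-one records, the hypothesis compares fourth and second moments of one-dimensional projections. Taking $\xi\le\alpha\lambda_{\min}(\mathbb EB_1)$ changes the unregularized quotient by a factor of at most $1+\alpha$. The condition number therefore enters only through Λ.

## 6. Lower Bounds

Neither kind of deletion in (1) can be traded for the other.

**Theorem 12** *Let $d\ge100$, $\eta=10\sqrt{n\xi}+\delta/\epsilon\le1/d$, $n\ge(d/\epsilon)\log(1/\eta)$ and $k_A\le n/2$. Suppose that on every dataset an (ϵ, δ)-DP algorithm returns, with probability at least $1/2$, a vector with $J_{0,k_B}(v)\ge\lambda^{(k_A)}/2-\xi$. Then*
$$k_A=\Omega\Big(\frac d\epsilon\Big)\qquad\text{and}\qquad k_B=\Omega\Big(\frac d\epsilon\log\frac1\eta\Big).$$

## 7. Conclusions

At constant relative accuracy and with negligible regularization, privacy for the top generalized eigenvector costs $\tilde\Theta(d/\epsilon)$ records, and this cost is attainable in polynomial time. Our results concern one dense eigenvector. We have not optimized the powers of Λ and $1/\alpha$, and we make no claim about practical performance. It remains open whether a polynomial-time algorithm can keep $k$ nearly linear in $d$ with only polylogarithmic dependence on $1/\alpha$.

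## Supplementary Material

### A. Proof of Lemma 5

We always have $G_t/2\preceq G_{t+1}\preceq G_t$ and $Z_t\preceq G_t^{-1}\preceq I$. Hence $X_t\preceq(N+1)I$, and both terms of
$$X_{t+1}-X_t=(G_{t+1}^{-1}-G_t^{-1})+Z_t$$
are positive semidefinite. Initially $f_i=0$ and $\ell_i\le\kappa2^{-L}\le\tau$. We proceed by induction.

If the weight is kept in round $t$, then $\ell_i(t)+f_i(t)\le9\tau$. This follows from the test when $w_i(t)>2^{-L}$, and from (3) otherwise. Thus $\ell_i(t+1)\le2\ell_i(t)\le18\tau$ and $f_i(t+1)\le f_i(t)+\ell_i(t)\le9\tau$.

If the weight is halved, then $\ell_i(t+1)\le\ell_i(t)$ and $f_i(t+1)\le(f_i(t)+\ell_i(t))/2$. This completes the induction.

The rounds split into at most $L+1$ intervals of constant weight. On an interval ending at $t$, the sum in the lemma telescopes to at most
$$w_i(t)\langle T_i,X_{t+1}\rangle\le2\big(\ell_i(t+1)+f_i(t+1)\big)\le72\tau.\qquad∎$$

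### B. Proof of Lemma 6

For $\theta\in[0,1]$, let $G_\theta=G+\theta Y$ and $P_\theta=P+\theta Y_0$. Solve $\dot W=-\frac12G_\theta^{-1}YW$ from $W(0)=G^{-1/2}$. Differentiation shows that $W^\top G_\theta W=I$ throughout. Put
$$E=W^\top YW,\quad E_0=W^\top Y_0W,\quad H=W^\top P_\theta W,\quad R=\frac{e^{pH/2}}{\|e^{pH/2}\|_F},\quad F_\theta=WR .$$
Then $F_\theta F_\theta^\top=Z(P_\theta,G_\theta)$, $0\preceq E_0\preceq E\preceq\ell I$ and $0\preceq H\preceq I$. Moreover,
$$\dot W=-\tfrac12WE,\qquad\dot H=E_0-\tfrac12(EH+HE).$$
Let $\phi=\|Y^{1/2}F_\theta\|_F^2=\langle E,R^2\rangle$. Since $E^2\preceq\ell E$ and $E_0^2\preceq\ell E$, both $\|ER\|_F$ and $\|E_0R\|_F$ are at most $\sqrt{\ell\phi}$.

Work in an eigenbasis of $H$, with eigenvalues $h_i$. There $|\dot H_{ij}|\le|(E_0)_{ij}|+|E_{ij}|$. The $(i,j)$ entry of the derivative of $e^{pH/2}$ is $\dot H_{ij}$ times the divided difference of $e^{px/2}$ at $h_i,h_j$. That divided difference is at most $\frac p4(e^{ph_i/2}+e^{ph_j/2})$. Normalization only removes the radial component of the derivative, so
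$$\|\dot R\|_F\le\frac p4\Big(\sum_{i,j}(R_{ii}+R_{jj})^2\dot H_{ij}^2\Big)^{1/2}\le\frac p2\big(\|E_0R\|_F+\|ER\|_F\big)\le p\sqrt{\ell\phi}.$$
Consequently
$$\|G_\theta^{1/2}\dot F_\theta\|_F=\|\dot R-\tfrac12ER\|_F\le2p\sqrt{\ell\phi}.\tag{4}$$
As $Y\preceq\ell G_\theta$, this gives $|\dot\phi|\le4p\ell\phi\le\phi$. Hence $\phi(\theta)\le e\,\phi(1)\le4\langle Y,Z'\rangle$. Integrating (4) and using $G\preceq G_\theta$ proves the lemma. ∎

### C. Proofs of Theorems 7 and 8

**Lemma 13** *Let $\sigma=1/(4L)$. In each of the following cases, $\mathbb E_{\mathbb P}(d\mathbb P/d\mathbb Q)^L\le2$.*

*(a) $\mathbb P,\mathbb Q$ are laws of a finite bit string $(z_j)$. Given the earlier bits, the log-odds of $z_j=1$ under $\mathbb Q$ exceed those under $\mathbb P$ by $\Delta_j$, with $\Delta_j=0$ if the bit is forced to be 0 under both laws. Every possible string satisfies $\max_j|\Delta_j|\le\sigma$ and $\sum_jz_j\Delta_j^2\le\sigma^2$.*

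*(b) $\mathbb P=\mathcal N(0,X')$, $\mathbb Q=\mathcal N(0,X)$ and $\|X^{-1/2}X'X^{-1/2}-I\|_F\le\sigma$.*

*Proof.* (a) Fix the earlier bits. Let π be the $\mathbb P$-probability that the next bit $z$ is 1, and put $u=L\Delta$, so $|u|\le1/4$. The likelihood ratio of this bit is $\rho=e^{-z\Delta}(1+\pi(e^\Delta-1))$. Since $L(e^\Delta-1)\le e^u-1$,
$$\mathbb E\big[\rho^Le^{-2zu^2}\big]=\big(1+\pi(e^\Delta-1)\big)^L\big(1+\pi(e^{-u-2u^2}-1)\big)\le\exp\big(\pi(e^u+e^{-u-2u^2}-2)\big).$$
This is at most 1, because $e^u+e^{-u}-2\le1.1u^2$ and $e^{-u}(1-e^{-2u^2})\ge1.4u^2$. Multiplying over the bits and using $2\sum_jz_ju_j^2\le1/8$ bounds the moment by $e^{1/8}$.

(b) Let $1+u_j$ be the eigenvalues of $X^{-1/2}X'X^{-1/2}$. The moment equals $\prod_j(1-Lu_j)^{-1/2}(1+u_j)^{-L/2}$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, it is at most $e^{L^2\sigma^2}\le2$. ∎

*Proof of Theorem 7.* Let $y$ be the record in question. Condition on its noise variables, and assume that $|\zeta_{yt}|\le L$ for all $t$. This fails with probability at most $2Me^{-L}$. We compare the joint laws of the output and the halving decisions of all records $j\ne y$.

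Fix any possible history of those decisions. Primes denote quantities computed with $y$ present, and unprimed quantities are computed with $y$ zeroed. The weights $w_j(t)$ agree in the two runs, and $w_y(t)$ is determined by the earlier history. With $Y_t=w_y(t)T_y$, we have $G_t'=G_t+Y_t$. Lemma 5 gives
$$\langle Y_t,G_t'^{-1}\rangle\le18\tau,\qquad\sum_t\langle Y_t,G_{t+1}'^{-1}-G_t'^{-1}\rangle\le b,\qquad\sum_t\langle Y_t,Z_t'\rangle\le b.\tag{5}$$
Let $D_t=G_t^{-1}-G_t'^{-1}$. The first bound in (5) implies $G_t\succeq(1-18\tau)G'_t$. It follows that $\langle Y_t,G_t^{-1}\rangle\le36\tau$ and
$$0\preceq D_t\preceq18\tau G_t^{-1},\qquad D_t\preceq2G_t'^{-1}Y_tG_t'^{-1},\qquad\langle G_t,D_t\rangle=\langle Y_t,G_t'^{-1}\rangle\le18\tau.\tag{6}$$

*Leverages.* By (6), in round $t$,
$$\Big(\sqrt{\ell_j}-\sqrt{\ell_j'}\Big)^2\le\frac{(\ell_j-\ell_j')^2}{\ell_j}\le18\tau\,w_j(t)\langle T_j,D_t\rangle\le(18\tau)^2,\tag{7}$$
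where records with $T_j=0$ contribute zero. Let $S_t$ be the set of $j\ne y$ halved in round $t$. Then $\sum_{j\in S_t}w_j(t)T_j\preceq2(G_t'-G_{t+1}')$. By (6) and the operator convexity of the inverse,
$$\sum_{j\in S_t}w_j(t)\langle T_j,D_t\rangle\le4\big\langle Y_t,\,G_t'^{-1}(G_t'-G_{t+1}')G_t'^{-1}\big\rangle\le4\langle Y_t,G_{t+1}'^{-1}-G_t'^{-1}\rangle .$$
By (5), the left side of (7) therefore sums to at most $72\tau b$ over all halvings.

*Loads.* Take $F_t,F_t'$ from Lemma 6, with both equal to zero for $t<L$. By (5),
$$\sum_t\|G_t^{1/2}(F_t'-F_t)\|_F^2\le\mathcal E:=576p^2\tau b.\tag{8}$$
Weights never increase, so the triangle inequality gives, for every $t$,
$$\Big(\sqrt{f_j(t)}-\sqrt{f_j'(t)}\Big)^2\le\nu_j:=\sum_{r<M}w_j(r)\|T_j^{1/2}(F_r'-F_r)\|_F^2 .$$
Since $\sum_{j\ne y}w_j(r)T_j\preceq G_r$, we have $\sum_j\nu_j\le\mathcal E$. Each record is halved at most $L$ times, so these terms sum to at most $L\mathcal E$ over all halvings.

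*Decisions.* A test has log-odds $L(\sqrt{(\ell_j+f_j)/\tau}-2)$. By the triangle inequality in $\mathbb R^2$, its change Δ satisfies
$$\Delta^2\le\frac{L^2}\tau\Big[\big(\sqrt{\ell_j}-\sqrt{\ell_j'}\big)^2+\big(\sqrt{f_j}-\sqrt{f_j'}\big)^2\Big].$$
Thus each $\Delta^2$, and also the sum of $\Delta^2$ over all halvings, is at most
$$\frac{L^2}\tau\big((18\tau)^2+72\tau b+L\mathcal E\big)=O(L^4p^2\tau)=O(c/L^2).$$
For small $c$ this is at most $\sigma^2$, and Lemma 13(a) applies.

*Output.* Let $\mathbf F=[F_0,\dots,F_{M-1}]$ and $\mathbf V=\mathbf F'-\mathbf F$. Then $X_M=G_M^{-1}+\mathbf F\mathbf F^\top$ and
$$X_M'-X_M=-D_M+\mathbf V\mathbf F^\top+\mathbf F\mathbf V^\top+\mathbf V\mathbf V^\top .$$
The matrix $X_M^{-1/2}\mathbf F$ has operator norm at most 1, and $X_M^{-1}\preceq G_M\preceq G_t$ for all $t$. By (6) and (8),
$$\|X_M^{-1/2}(X_M'-X_M)X_M^{-1/2}\|_F\le18\tau+2\sqrt{\mathcal E}+\mathcal E\le\sigma .$$
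So Lemma 13(b) applies given any history.

The joint likelihood ratio thus has $L$-th moment at most 4, and it exceeds $e$ with probability at most $4e^{-L}$. Removing the conditioning gives $\mathbb P(\mathcal O)\le e\,\mathbb Q(\mathcal O)+(2M+4)e^{-L}$. Now apply (3). ∎

*Proof of Theorem 8.* In one trial, condition on the sampling of all records except the one that differs. The vector $v$ has law $(1-q)\mathbb Q+q\mathbb P$. By Theorem 7, this gives an event probability at most $(1-q+eq)\mathbb Q(\mathcal O)+q\delta$. On the neighboring dataset the probability is at least $(1-q)\mathbb Q(\mathcal O)$. So $v$ is $(4q,q\delta)$-DP, and the $m$ vectors together are $(\epsilon/2,\delta)$-DP.

If $a,a'$ differ in one entry, then $\operatorname{Trim}_{t+1}(a)\le\operatorname{Trim}_t(a')$. Hence $J_{t+1,K-t-1}(v)$ on one dataset is at most $J_{t,K-t}(v)$ on a neighbor, and ψ has sensitivity 1. Given the vectors, the $m$ noisy scores are $(\epsilon/2)$-DP. Composition and post-processing finish the proof. ∎

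### D. Proof of Theorem 9

Condition on noise with $|\zeta_{it}|\le L$ for all $i,t$. This fails with probability at most $2nMe^{-L}$.

*Few records are touched.* Let $S$ be the set of records that are ever halved. At the first halving of $i$, in round $t$,
$$\tau<\langle T_i,X_t\rangle\le\langle T_i,G_0^{-1}\rangle+\sum_{r<M}w_i(r)\langle T_i,X_{r+1}-X_r\rangle .$$
Summing over $S$ and using (2),
$$\tau|S|\le d+N+\sum_r\langle G_r,G_{r+1}^{-1}-G_r^{-1}\rangle .$$
The eigenvalues of $G_rG_{r+1}^{-1}$ lie in $[1,2]$, where $x-1\le\log_2x$. The last sum is therefore at most $\log_2(\det G_0/\det G_M)$, which is at most $d(L+1)$ by (3). Hence $|S|\le k_0$.

*The numerator wins on average.* For $t\ge L$, the hypothesis now gives
$$\lambda_{\max}\Big(\sum_iw_i(t)P_i,\ G_t\Big)\ge\frac{1+12\gamma}{2+12\gamma}\ge\frac12+2\gamma .$$
By (2), $\sum_iw_i(t)\langle P_i,Z_t\rangle\ge\frac12+\gamma$. Put $\bar Q=I+\sum_iw_i(M)Q_i$. Since $\bar Q\preceq G_t-\sum_iw_i(t)P_i$ for all $t\le M$,
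$$\langle\bar Q,X_M\rangle\le d+N(\tfrac12-\gamma).$$
Let $a_i=\sum_tw_i(t)\langle P_i,Z_t\rangle$. Then $\sum_ia_i\ge N(\frac12+\gamma)$, and $a_i\le b$ by Lemma 5. Also $a_i=u_i\langle P_i,X_M\rangle$ for some $u_i\in[0,1]$. With $\bar P=\sum_iu_iP_i$,
$$\mathbb E\,v^\top(\bar P-\bar Q)v\ge2N\gamma-d\ge d .$$

*One sample suffices.* A centered Gaussian quadratic form $U=\sum_j\mu_j(g_j^2-1)$ satisfies
$$\mathbb EU^4=3(\mathbb EU^2)^2+48\sum_j\mu_j^4\le15(\mathbb EU^2)^2 .$$
Hölder's inequality gives $(\mathbb E|U|)^2\ge\mathbb EU^2/15$. Since $\mathbb EU_+=\mathbb E|U|/2$, Cauchy–Schwarz gives $\Pr[U\ge0]\ge1/60$. So $v^\top\bar Pv\ge v^\top\bar Qv+d$ with probability at least $1/60$.

Each $u_iv^\top P_iv$ is a nonnegative Gaussian quadratic form with mean at most $b$. Hence $\mathbb E\exp(u_iv^\top P_iv/(4b))\le\sqrt2$, and all these forms are at most $4bL$ except with probability $\sqrt2ne^{-L}$. When both events hold, the identity $4bLs_0=d$ gives
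$$\operatorname{Trim}_{s_0}(v^\top P_iv)\ge v^\top\bar Pv-4bLs_0\ge v^\top\bar Qv\ge\|v\|_2^2+\operatorname{Trim}_{k_0}(v^\top Q_iv).$$
By (3), the total success probability is at least $1/100$. ∎

### E. Proofs of Theorem 10 and Corollary 11

*Proof of Theorem 10.* Write $\lambda^*=\lambda^{(k)}$, so $\lambda^*\le1/\xi$. We may assume $\lambda^*>\xi$.

*A single witness.* If $w\in[0,1]^n$ and $\sum_i(1-w_i)\le\gamma k$, then at most $k$ weights are below $1-\gamma$. Hence $\lambda_{\max}(\frac1n\sum_iw_iA_i,B)\ge(1-\gamma)\lambda^*$. Apply the minimax theorem to $\sum_iw_i\langle A_i,X\rangle$, and recall that $\gamma k\ge k_1$. We obtain $X^*\succeq0$ with
$$\langle B,X^*\rangle=1,\qquad\operatorname{Trim}_{k_1}(\langle A_i,X^*\rangle)\ge(1-\gamma)n\lambda^*.\tag{9}$$

*Subsampling.* Let Ω be the set of kept records in a trial. Consider the sequences $a$ of the forms $(v^\top A_iv)$, $(v^\top B_iv)$ and $(\langle A_i,X^*\rangle)$, for all $v$. By Lemma 4, they have at most $3(100n)^{d+1}$ distinct superlevel sets $V=\{i:a_i>x\}$. For each such set, Bernstein's inequality gives
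$$\big||V\cap\Omega|-q|V|\big|\le\gamma q|V|+s_0/2$$
except with probability $2e^{-\gamma s_0/6}$. By the lower bound on $s_0$, all these inequalities hold except with probability $\gamma/4$. Integrating over $x$ gives, for all the sequences at once,
$$\operatorname{Trim}_{k_0}(a|_\Omega)\ge(1-\gamma)q\operatorname{Trim}_{k_1}(a),\qquad\operatorname{Trim}_{s_0}(a|_\Omega)\le(1+\gamma)q\operatorname{Trim}_{3s}(a).\tag{10}$$
By Markov's inequality, with probability at least $\gamma/(1+\gamma)$,
$$\Big\langle qn\xi I+\sum_{i\in\Omega}B_i,\ X^*\Big\rangle\le(1+\gamma)qn.\tag{11}$$
So (10) and (11) hold together with probability at least $\gamma/2$.

*A successful trial.* Some level λ lies in $[(1-16\gamma)\lambda^*,(1-15\gamma)\lambda^*]$. At this level, (9)–(11) imply, for every $|S|\le k_0$,
$$\frac{\sum_{i\notin S}\langle P_i,X^*\rangle}{\langle I+\sum_iQ_i,X^*\rangle}\ge\frac{(1-\gamma)^2\lambda^*}{(1+\gamma)\lambda}\ge1+12\gamma .$$
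Theorem 9 applies. Its conclusion and (10) give
$$J_{3s,k_1}(v)\ge\frac{1-\gamma}{1+\gamma}\lambda\ge(1-2\gamma)\lambda .$$
Each trial at this level achieves this with probability at least $\gamma/200$. So some trial does, except with probability $\beta/2$.

*Selection.* All Laplace variables have magnitude at most $s$, except with probability $me^{-4qs}\le\beta/2$. The quantity $J_{t,K-t}(v)$ is nonincreasing in $t$. The successful trial therefore has $\psi\ge3s+1$ and is accepted. The returned vector has level at least λ and score $\psi\ge s+1$. Hence
$$J_{s,k}(\hat v)\ge J_{s,K-s}(\hat v)\ge(1-2\gamma)\lambda\ge(1-\alpha)\lambda^*.\qquad∎$$

*Proof of Corollary 11.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. Suppose a class of events cuts out at most Π subsets of any $2n$ points. With probability at least $1-\beta$, every event in the class, of probability π, occurs between $(1-\alpha)n\pi-\nu$ and $(1+\alpha)n\pi+\nu$ times, where $\nu=O(\alpha^{-1}\log(\Pi/\beta))$.

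Apply this to the events $\{v^\top A_1v>x\}$ and $\{v^\top B_1v>x\}$. By Lemma 4, $\nu=O(d\Lambda/\alpha)\le s\le k$. For either kind of sequence $a$, write $\pi(x)=\Pr[a_1>x]$. Then $\operatorname{Trim}_s(a)\le(1+\alpha)n\,\mathbb Ea_1$. By Cauchy–Schwarz,
$$\operatorname{Trim}_k(a)\ge(1-\alpha)n\int_0^\infty\Big(\pi(x)-\frac{4k}n\Big)_+dx\ge(1-\alpha)n\Big(\mathbb Ea_1-\sqrt{\tfrac{4k}n\mathbb Ea_1^2}\Big)\ge(1-\alpha)^2n\,\mathbb Ea_1 .$$
Thus $\bar J(v)\ge(1-\alpha)^3J_{s,k}(v)$ for all $v$.

Let $u$ maximize $\bar J$. By Chebyshev's inequality, $u^\top Bu$ is at most $1+\alpha$ times its mean, except with probability $\Gamma/(n\alpha^2)\le1/k$. In that case $\lambda^{(k)}\ge J_{k,0}(u)\ge(1-\alpha)^3\bar J(u)$. Theorem 10 now gives $\bar J(\hat v)\ge(1-\alpha)^7\bar J(u)-\xi$. ∎

### F. Proof of Theorem 12

Normalize the output to a unit vector $v$. Both constructions use $h$ groups of $g$ identical records, where group $j$ is built from an independent uniform unit vector $x_j$. If group $j$ is zeroed, the output is independent of $x_j$. In both constructions $\lambda^{(k_A)}\ge4\xi$, so success implies $J_{0,k_B}(v)\ge\lambda^{(k_A)}/4$.

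*Numerator.* Take $h=\lfloor d/100\rfloor$ and $g=\lfloor1/\epsilon\rfloor$. Group $j$ has $A_i=x_jx_j^\top$, and all other matrices are zero. Suppose $k_A\le hg/2$. After any $k_A$ deletions some group retains half of its records, so $\lambda^{(k_A)}\ge g/(2n\xi)$. Success then requires $\sum_j(v^\top x_j)^2\ge1/8$, so this sum has mean at least $1/16$. Group privacy bounds the mean by
$$h\,e\,(1/d+\delta/\epsilon)\le2e/100<1/16,$$
a contradiction. Hence $k_A>hg/2$.

*Denominator.* Take $h=\lfloor d/2\rfloor$ and $g=\lfloor\epsilon^{-1}\log(1/(5\eta))\rfloor$. All $n$ records have $A_i=I/d$. Group $j$ has $B_i=x_jx_j^\top$, and the other $B_i$ are zero. Some unit vector is orthogonal to every $x_j$, so $\lambda^{(k_A)}\ge1/(2d\xi)$. Success therefore requires $\operatorname{Trim}_{k_B}(v^\top B_iv)\le8n\xi$.

Suppose $k_B\le hg/4$. On success, at least half of the groups then satisfy $(v^\top x_j)^2\le32n\xi/h$. So for some $j$ this event has probability at least $1/4$.

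A coordinate of a uniform unit vector has density at most $\sqrt d/2$. If $v$ were independent of $x_j$, the event would have probability at most $\sqrt{32n\xi d/h}\le10\sqrt{n\xi}$. Group privacy gives $1/4\le e^{g\epsilon}\eta\le1/5$, a contradiction. Hence $k_B>hg/4$. ∎
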